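# Surveys with Private Priors and the Price of Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn the distribution of opinions in a population from respondents who each hold a private prior about that distribution. We assume that opinion densities are bounded above and away from zero, and that the priors agree on which events are possible. Priors are drawn independently of opinions, within strata of known size, from a law known to the respondents but not to the surveyor. We show that a budget-balanced sequential poll, scored against one trusted opinion, then converges to the true distribution in every equilibrium. For a yes/no question and disagreement $\eta\le1$ in log-odds, its error with $n$ respondents is $O(n^{-1/2}+\sqrt\eta\,n^{-1/4})$. This worst-case rate is optimal among all mechanisms that have equilibria on finite type spaces. If the law of the priors is unknown to the respondents, or may depend freely on opinions, no such mechanism guarantees convergence with a fixed number of trusted opinions.

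## 1 Introduction

A surveyor usually cares about the distribution of opinions in a population, and much less about who holds which opinion. Lambert and Shoham [1] made this the goal of a mechanism design problem. They asked for surveys that are accurate in the aggregate, in every equilibrium, using one trusted individual and no common prior. Their uniqueness proof takes expectations under the true population distribution, so it covers respondents who already know that distribution. It leaves open the case that motivates the problem, in which respondents are uncertain about the population and disagree about it.

The classical methods for eliciting opinions, such as peer prediction [2] and the Bayesian truth serum [3], assume a common prior. The assumption is hard to remove. An optimist who disliked a hotel and a pessimist who liked it can have exactly the same posterior, and then no payment rule separates them (see Faltings et al. [4]). Witkowski and Parkes [5] avoid this by questioning each respondent both before and after her experience. The peer truth serum [4] is asymptotically accurate in suitable equilibria, with a common prior and restrictions on belief updating. Qiu et al. [6] make honesty an approximate ex-ante equilibrium in large pools with randomly drawn priors. Chen et al. [7] recover one of finitely many states from first- and second-order beliefs, and allow some misspecification. They require distinct states to produce distinct average beliefs, which holds generically.

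We question each respondent once, after her opinion is formed, and we impose no identification condition. Individual opinions may remain hidden forever. The main assumptions are that densities are bounded above and away from zero, that priors are independent of opinions within strata of known size, and that respondents know how priors are distributed. We prove three things.

- *One trusted opinion suffices.* A single mechanism converges to the population distribution in every equilibrium. The priors may be arbitrarily far apart, provided they have the same null sets (Theorem 1).
- *Disagreement squares the sample size.* For a yes/no question and disagreement $\eta\le1$, guaranteeing a small error $\delta$ takes $\Theta(\delta^{-2}+\eta^2\delta^{-4})$ respondents. The same mechanism attains this without knowing $\eta$ (Theorem 2). The lower bound holds for every mechanism that has equilibria on finite type spaces (Theorem 3).
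- *The two assumptions on the law of the priors cannot be dropped.* Without either one, these mechanisms can have an error of order $\eta$ with one trusted opinion, however many respondents there are (Theorem 4).

The mechanism is made of standard parts: public sequential forecasts, as in Hanson [8], the scoring rule of Matheson and Winkler [9], and zero-sum comparisons between respondents, as in [1]. What is new is the proof that it learns, and learns at the best rate. This is a question of social learning, where unobserved heterogeneity can make reports uninformative even though they still respond to private information (Smith and Sørensen [10]). Sethi and Yildiz [11] study unobserved priors in a Gaussian model, and Vives [12] shows that noise in observed actions slows learning. We exclude confounding by using a special feature of surveys: each respondent's signal is a sample of the thing she forecasts. A Bayesian therefore raises her estimate of the frequency of her own opinion, as Dawes [13] and Prelec [3] observed. We turn this observation into a trace inequality that survives averaging over different priors.

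Section 2 gives the model. Section 3 describes the mechanism and proves convergence. Section 4 contains the rate and the lower bounds, and Section 5 concludes.

## 2 Model

Opinions lie in a Borel set $X\subseteq[0,1]$ with a base probability measure $\mu$. The main cases are a finite set and the whole interval, each with the uniform measure. Norms and inner products are those of $L^2(\mu)$. For some $\gamma\in(0,1]$, the population density $f$ belongs to the set $\mathcal D$ of probability densities with $\gamma\le f\le1/\gamma$. We fix versions for which $f(x)\in[\gamma,1/\gamma]$ is jointly measurable in $(f,x)$.

A *knowledge structure* has three parts.

1. A reference probability measure $P$ on $\mathcal D$.
2. A family of priors $P_w$, indexed by a standard Borel space $W$. Each has a strictly positive density $h_w(f)$ with respect to $P$, jointly measurable in $(w,f)$.
3. A partition of $X$ into finitely many *strata* $X_g$, and a law $\nu_g$ on $W$ for each stratum. The shares $\int_{X_g}f\,d\mu$ are the same for $P$-almost every $f$. We write $\nu_x=\nu_g$ for $x\in X_g$.

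An individual's type is her opinion $x$ together with the index $w$ of her prior. Given $f$, types are independent with law $f(x)\,\mu(dx)\,\nu_x(dw)$. Each individual knows her own type. She regards $f$ as drawn from $P_w$, updates by Bayes' rule, and maximizes her expected payment. The knowledge structure is common knowledge among individuals. The surveyor knows only $X$.

With one stratum, priors are independent of opinions. Several strata allow them to be correlated. For instance, $x$ may record both a hotel rating and whether the guest travels on business, and the two kinds of guests may differ in both priors and ratings. Further private observations can be included in $x$ in the same way.

The *disagreement* of the structure is
$$\eta=\sup_w\,\ln\frac{\sup h_w}{\inf h_w}\in[0,\infty].$$
A common prior corresponds to $\eta=0$.

A *trusted individual* is an additional random member of the population, who discloses her $x$ to the surveyor. A *mechanism* gives each respondent a set of messages. It maps the messages and the trusted opinions, possibly at random, to payments and an estimate $\hat f$. A message may be a contingent plan, so procedures with several stages are included. In an *equilibrium*, every type best responds according to her own beliefs. We evaluate mechanisms as follows.

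**Budget-balance.** The payments always sum to zero.

**Error.** The error of an equilibrium is $\mathrm{Err}=(\mathbb E\|\hat f-f\|^2)^{1/2}$, where $f\sim P$. Under any respondent's prior, the error is at most $e^{\eta/2}\,\mathrm{Err}$.

Unless stated otherwise, probabilities refer to $f\sim P$. A surveyor who wants sample opinions can draw them from the density $\hat f$ produced below. The law of each draw is within $\|\hat f-f\|/2$ of the population in total variation.

## 3 Learning the population from forecasts

### 3.1 Mechanism description

For a distribution $q$ on $X$ and an opinion $z$, let
$$S(q,z)=-\int_0^1\big(q([0,v])-\mathbb 1_{z\le v}\big)^2\,dv .$$
If $z$ has law $q^*$, the expected score is a constant minus $\int_0^1(q([0,v])-q^*([0,v]))^2\,dv$. It is therefore maximized only at $q=q^*$. The *forecast poll* works as follows.

**Step 1.** The surveyor obtains one trusted opinion $z$ and keeps it secret. She draws two panels of $n$ respondents each.

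**Step 2.** The members of each panel report distributions on $X$, one after another. Each sees the earlier reports of her own panel only. The reports are $q_1,\dots,q_n$ and $q_1',\dots,q_n'$.

**Step 3.** At the end, member $t$ of the second panel pays $S(q_t,z)-S(q_t',z)$ to member $t$ of the first. The surveyor outputs $\hat f_n=\frac1n\sum_{t\le n}q_t$.

We identify distributions with their densities. The panels are symmetric, so we discuss only the first. Let $\rho_t$ be the conditional law of $f$ given $q_1,\dots,q_t$. For a law $\rho$ on $\mathcal D$, define
$$q_\rho(w,x)=\frac{\mathbb E_\rho[h_w(f)\,f(x)\,f]}{\mathbb E_\rho[h_w(f)\,f(x)]}\in\mathcal D .$$

**Theorem 1.** *For every knowledge structure of Section 2, including those with $\eta=\infty$, the forecast poll has the following properties.*

1. *It is budget-balanced, and payments lie in $[-1,1]$.*
2. *It has an equilibrium. In every equilibrium, respondent $t+1$, of type $(x,w)$, almost surely reports $q_{\rho_t}(w,x)$.*
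3. *In equilibrium, $\|\hat f_n-f\|\to0$ almost surely, under $P$ and under every $P_w$.*

The proof uses an inequality that will also give the rate. Call $\rho$ *admissible* if it is concentrated on densities with the known shares and, for each $g$, $h_w$ is $\rho$-integrable for $\nu_g$-almost every $w$. Since $\mathbb E h_w=1$, any conditional law of $f$ is almost surely admissible.

Fix an admissible $\rho$ with mean $p$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of the covariance operator of $f$, with orthonormal eigenfunctions $e_j$. The coordinates $a_j=\langle f-p,e_j\rangle$ are centered and uncorrelated, with variances $\lambda_j$, and
$$f-p=\sum_ja_je_j\quad\rho\text{-a.s.},\qquad \mathbb E_\rho[a_jf]=\lambda_je_j .\tag{1}$$
The shares are constant, so the second identity shows that each $e_j$ integrates to zero on each stratum.

Write $\iint$ for integration against $\nu_x(dw)\,\mu(dx)$. Define a bounded linear operator on $L^2(\mu)$ by
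$$T_\rho v=\iint v(x)\,q_\rho(w,x).$$
Thus $T_\rho f$ is the mean of $q_\rho(w,x)$ in the population $f$. A subscript $w$ on an expectation, variance or covariance refers to the law proportional to $h_w\rho$.

**Lemma 1.** *Let $\rho$ be admissible, let $J$ be a finite set of indices, and let $r_J=\sum_{j\notin J}a_je_j$. Then*
$$\sum_{j\in J}\langle T_\rho e_j,e_j\rangle\ \ge\ \frac\gamma2\iint\operatorname{Var}_wf(x)\ -\ \frac1{2\gamma}\iint\mathbb E_w\big[r_J(x)^2\big].$$

*Proof.* Let $p_w(x)=\mathbb E_wf(x)\in[\gamma,1/\gamma]$. By the definition of $q_\rho$,
$$\langle q_\rho(w,x),e_j\rangle=\langle p,e_j\rangle+\mathbb E_wa_j+\frac{\operatorname{Cov}_w(f(x),a_j)}{p_w(x)} .$$
After integration over $\nu_x$, the first two terms are constant on each stratum, so they are orthogonal to $e_j$. Multiplying by $e_j(x)$, integrating, and summing over $J$ gives
$$\sum_{j\in J}\langle T_\rho e_j,e_j\rangle=\iint\frac{\operatorname{Cov}_w\big(f(x),\,f(x)-r_J(x)\big)}{p_w(x)} .$$
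The numerator is at least $\frac12\operatorname{Var}_wf(x)-\frac12\mathbb E_w[r_J(x)^2]$. The bounds on $p_w(x)$ finish the proof. ∎

*Proof of Theorem 1.* Item 1 holds because $S$ takes values in $[-1,0]$.

*Item 2.* A respondent cannot influence $z$ or the other panel, so she maximizes her own expected score. Given $f$, the opinion $z$ is independent of everything she observes. Her unique best report is therefore her posterior mean of $f$.

Fix the strategies of her predecessors. The joint law of $f$ and their reports under $P_w$ has density $h_w(f)$ with respect to that under $P$. Her own type contributes the likelihood $f(x)$, since $\nu_x$ does not depend on $f$. Her posterior is thus proportional to $h_w(f)f(x)\,\rho_t(df)$, and its mean is $q_{\rho_t}(w,x)$. The weight $h_w(f)f(x)$ is positive, so she regards the same sets of histories as null as $P$ does. Induction on $t$ gives both existence and almost sure uniqueness.

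The reports do not depend on $n$, so we may treat them as one infinite sequence.

*Item 3.* We first show that $\hat f_n$ converges, and then identify the limit.

Let $\rho_\infty$ be the conditional law of $f$ given all the reports. For each $(w,x)$, martingale convergence in the numerator and denominator gives $q_{\rho_t}(w,x)\to q_{\rho_\infty}(w,x)$ in norm, almost surely. By Fubini's theorem and bounded convergence, almost surely
$$\|T_{\rho_t}f-T_{\rho_\infty}f\|\le\frac1\gamma\iint\|q_{\rho_t}(w,x)-q_{\rho_\infty}(w,x)\|\longrightarrow0 .$$
Given $f$, a new type is independent of earlier reports. Hence $\mathbb E[q_{t+1}\mid f,q_1,\dots,q_t]=T_{\rho_t}f$. The strong law for bounded martingale differences in a Hilbert space now gives
$$\hat f_n\longrightarrow T_{\rho_\infty}f\quad\text{almost surely.}$$

The limit of $\hat f_n$ is a function of the reports. So, for almost every sequence of reports, $T_\rho f$ is $\rho$-almost surely constant, where $\rho=\rho_\infty$. By (1),
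$$\lambda_jT_\rho e_j=\mathbb E_\rho[a_j\,T_\rho f]=0\quad\text{for every }j .$$
Lemma 1, with $J$ the set of indices up to $N$, then yields
$$\gamma^2\iint\operatorname{Var}_wf(x)\le\sum_g\int\mathbb E_w\|r_J\|^2\,\nu_g(dw).$$
The right side tends to zero as $N\to\infty$, by (1) and bounded convergence. So the left side is zero. Each law proportional to $h_w\rho$ is equivalent to $\rho$, hence $\operatorname{Var}_\rho f(x)=0$ for almost every $x$.

Thus $\rho_\infty$ is a point mass, almost surely at the true $f$. It follows that $q_{\rho_\infty}(w,x)=f$ and $T_{\rho_\infty}f=f$. Finally, every $P_w$ has the same null sets as $P$. ∎

### 3.2 Markov chain interpretation

Suppose that $X$ is finite and there is one stratum. Let $F$ be the row vector of population frequencies. Fix the public information, and let $Q_w$ be the stochastic matrix whose row $x$ is the forecast of a respondent with prior $w$ and opinion $x$. Its trace is
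$$\sum_x\frac{\mathbb E_w[F(x)^2]}{\mathbb E_wF(x)}=1+\sum_x\frac{\operatorname{Var}_wF(x)}{\mathbb E_wF(x)} .$$
This exceeds one unless $F$ is known. In words, if the holders of each opinion estimate their own share, the estimates add up to more than 100%. This is true for optimists and pessimists alike, so it is true for the average $Q$ of the matrices $Q_w$.

The average forecast in the population is $FQ$. If learning has stopped, $FQ$ is the same for all $F$ that remain possible. Each row of $Q$ is a mixture of those $F$, so all rows of $Q^2$ are equal. The eigenvalues of $Q$ are then $1,0,\dots,0$, and its trace is exactly one. Learning can therefore stop only when $F$ is known. We never need $Q$ to be invertible.

## 4 The price of disagreement

We now bound the error for finite $n$, uniformly over knowledge structures.

**Theorem 2.** *Consider a knowledge structure with $\eta<\infty$, and let $\kappa=e^\eta/\gamma$. Suppose that $P$-almost every $f$ lies within distance $\varepsilon$ of a fixed affine subspace of dimension $d\ge1$. Then every equilibrium of the forecast poll satisfies*
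$$\mathrm{Err}\le33\,\kappa^4\left(\varepsilon+\Big(\frac dn\Big)^{1/2}+\sqrt\eta\,\Big(\frac dn\Big)^{1/4}\right).$$

The mechanism uses none of $\eta,\gamma,d,\varepsilon$. For a question with $m$ options, take $d=m-1$ and $\varepsilon=0$. For densities on $[0,1]$ with a common Lipschitz constant, approximation by step functions on $\lceil n^{1/5}\rceil$ cells gives error $O(n^{-1/5})$ for fixed $\eta$ and $\gamma$.

*Proof.* We bound the information in one report from below, and then add up over reports. Let $K=e^\eta$.

*One report.* Condition on the first $t$ reports and use the notation of Lemma 1 with $\rho=\rho_t$. Let $q$ be the next report, and put
$$s^2=\mathbb E\|f-p\|^2=\sum_j\lambda_j,\qquad p'=\mathbb E[f\mid q],\qquad\Delta=\mathbb E\|p'-p\|^2 .$$
With $A=128\kappa^6d$, we claim that
$$\Delta\ge\frac{s^6}{A\,(s^2+\eta^2)}\qquad\text{whenever }s^2>4\kappa^2\varepsilon^2 .\tag{2}$$

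Let $\theta=s^2/(4\kappa^2d)$ and $J=\{j:\lambda_j\ge\theta\}$. The mean squared distance from $f$ to any affine subspace of dimension $d$ is at least $\sum_{j>d}\lambda_j$. Hence
$$\sum_{j\notin J}\lambda_j\le d\theta+\varepsilon^2\le\frac{s^2}{2\kappa^2}.$$

Define the statistics $Y_j=\langle q-p,e_j\rangle/\lambda_j$. Since $\mathbb E[q\mid f]=T_\rho f$, identity (1) gives $\mathbb E[a_jY_j]=\langle T_\rho e_j,e_j\rangle$. The law proportional to $h_w\rho$ has density in $[1/K,K]$ with respect to $\rho$. So $\operatorname{Var}_w\xi\ge\operatorname{Var}_\rho\xi/K$ and $\mathbb E_w\xi^2\le K\,\mathbb E_\rho\xi^2$ for every square-integrable $\xi$. By Lemma 1,
$$\sum_{j\in J}\mathbb E[a_jY_j]\ge\frac{s^2}{2\kappa}-\frac\kappa2\sum_{j\notin J}\lambda_j\ge\frac{s^2}{4\kappa}.\tag{3}$$

Next we bound the size of the $Y_j$. Fix a type $(x,w)$. Its posterior has density $\ell b$ with respect to $\rho$, where
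$$\ell=\frac{f(x)}{p(x)},\qquad b=\frac{h_w}{\mathbb E_\rho[h_w\ell]}\in[1/K,K].$$
For this type, $\langle q-p,e_j\rangle=\mathbb E_\rho[(\ell b-1)a_j]$. The variables $a_j/\sqrt{\lambda_j}$ are orthonormal in $L^2(\rho)$, so Bessel's inequality applies. Using $\ell b-1=(\ell-1)b+(b-1)$ and $|b-1|\le K-1\le K\eta$, we obtain
$$\sum_j\lambda_jY_j^2\le\mathbb E_\rho(\ell b-1)^2\le2K^2\,\frac{\operatorname{Var}_\rho f(x)}{p(x)^2}+2K^2\eta^2 .$$
The opinion $x$ has marginal density $p\ge\gamma$. Averaging over types,
$$\mathbb E\sum_{j\in J}Y_j^2\le\frac{2\kappa^2(s^2+\eta^2)}{\theta}=\frac{8\kappa^4d\,(s^2+\eta^2)}{s^2}.\tag{4}$$

Each $Y_j$ is a function of $q$, so $\mathbb E[a_jY_j]=\mathbb E[\langle p'-p,e_j\rangle Y_j]$. By Cauchy–Schwarz, (3) and (4),
$$\frac{s^4}{16\kappa^2}\le\Delta\cdot\frac{8\kappa^4d\,(s^2+\eta^2)}{s^2}.$$
This is (2).

*Many reports.* Let $p_t$ be the mean of $\rho_t$, and let $V_t=\mathbb E\|f-p_t\|^2$, now without conditioning. Put $c=4\kappa^2\varepsilon^2$. Define $\psi(u)=u^3/(A(u+\eta^2))$ for $u>0$, and $\psi(u)=0$ otherwise. This function is convex and nondecreasing, and (2) gives $\Delta\ge\psi(s^2-c)$ in all cases. The law of total variance and Jensen's inequality give
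$$V_{t+1}\le V_t-\psi(V_t-c).$$

Suppose $V_t>c$. Then, for each $i<t$, the integral of $1/\psi$ from $V_{i+1}-c$ to $V_i-c$ is at least one. Therefore
$$t\le\int_{V_t-c}^\infty\frac{du}{\psi(u)}=\frac A{V_t-c}+\frac{A\eta^2}{2(V_t-c)^2}.$$
One of the two terms is at least $t/2$. So, whether or not $V_t>c$,
$$V_t\le c+\frac{2A}t+\eta\sqrt{\frac At}\qquad(t\ge1).\tag{5}$$

*The output.* Condition on the history and on the type of respondent $t+1$. Her posterior has density $b$ with respect to the conditional law of $f$, and her report minimizes mean squared error under her posterior. Thus, conditionally,
$$(\inf b)\,\mathbb E\|q_{t+1}-f\|^2\le\mathbb E\big[b\|q_{t+1}-f\|^2\big]\le\mathbb E\big[b\|p_t-f\|^2\big]\le(\sup b)\,\mathbb E\|p_t-f\|^2 .$$
As $\sup b/\inf b\le K$, removing the conditioning gives $\mathbb E\|q_{t+1}-f\|^2\le KV_t$. Also $\|q_1-f\|\le\kappa$.

We apply Minkowski's inequality and (5), with $\sum_{t<n}t^{-1/2}\le2n^{1/2}$ and $\sum_{t<n}t^{-1/4}\le\frac43n^{3/4}$. This gives
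$$\mathrm{Err}\le\frac\kappa n+\sqrt K\left(2\kappa\varepsilon+32\kappa^3\Big(\frac dn\Big)^{1/2}+5\kappa^{3/2}\sqrt\eta\,\Big(\frac dn\Big)^{1/4}\right),$$
which implies the stated bound. ∎

The exponent $1/4$ has a simple explanation. When the remaining uncertainty is $s$, a respondent's opinion moves her forecast by about $s^2$, while her prior can move it by about $\eta s$. A change of size $s$ in the population moves the average forecast by about $s^3$. Detecting that change takes about $(\eta s/s^3)^2=\eta^2/s^4$ reports.

One might hope to do better by asking for opinions, priors or higher-order beliefs. The next theorem rules this out in the worst case.

To exclude mechanisms that remove bad equilibria by having none, we use a mild condition. A *finite type space* has finitely many states and finitely many types. Each state specifies a population density and a law from which the respondents' types are drawn independently. Each type has an arbitrary belief about the state. A mechanism is *regular* if it has an equilibrium on every finite type space. Every mechanism with finitely many messages is regular, by Nash's theorem. So is the forecast poll, since each respondent in turn can report her belief about $z$.

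**Theorem 3.** *Let $X=\{0,1\}$ with uniform $\mu$, and let $\gamma=5/6$. For all $n,k\ge1$ and $0\le\eta<\infty$, there is a knowledge structure with one stratum and disagreement at most $\eta$ on which every regular mechanism with $n$ respondents and $k$ trusted individuals has an equilibrium with*
$$\mathrm{Err}\ge\frac19\min\Big\{k^{-1/2},\ \max\big(n^{-1/2},\,\sqrt\eta\,n^{-1/4}\big)\Big\}.$$

*Proof.* We choose the priors so that types with different opinions have the same beliefs, and then use Le Cam's two-point method [14].

*The structure.* Let $\delta$ be one sixth of the minimum in the statement, so $\delta\le1/6$. Let $P$ be uniform on the two densities
$$f_\pm(x)=1\pm\delta(2x-1).$$
Put $r=(1+\delta)/(1-\delta)$ and $N=\lfloor\eta/\ln r\rfloor$. Since $\ln r\le3\delta$, we have $N+2\ge\max\{2,\eta/(3\delta)\}$.

For $w\in\{0,\dots,N\}$, the prior $P_w$ gives odds $r^{2w-N}$ to $f_+$ against $f_-$. The disagreement is $N\ln r\le\eta$. The law of $w$ is $\nu(w)=\alpha_w^2$, where
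$$\alpha_w\propto\sin\frac{\pi(w+1)}{N+2}$$
is normalized so that $\sum_w\alpha_w^2=1$. Note that $\alpha_{-1}=\alpha_{N+1}=0$.

*The equilibrium.* Type $(x,w)$ has posterior odds $r^{2(w+x)-N-1}$, which depend only on $y=w+x$. Under $f_\pm$, the law of $y$ is
$$R_\pm(y)=\frac{1\mp\delta}2\,\nu(y)+\frac{1\pm\delta}2\,\nu(y-1),\qquad y=0,\dots,N+1 .$$
Consider the finite type space with types $y$, these laws and these beliefs. By regularity, the mechanism has an equilibrium on it.

Let each type $(x,w)$ play as type $w+x$ does in that equilibrium. The two types have the same beliefs about the others' values of $y$ and about the trusted opinions. They therefore expect the same payment from every message, and we obtain an equilibrium of the original game. In it, $\hat f$ is a randomized function of $y_1,\dots,y_n$ and the trusted opinions.

*The information available.* Write $H^2(R,R')=\sum(\sqrt R-\sqrt{R'})^2$. This quantity is at most $\sum(R-R')^2/(R+R')$, it is subadditive over products, and $H$ bounds the total variation distance. We have
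$$H^2(R_+,R_-)\le\delta^2\sum_y\frac{(\alpha_y^2-\alpha_{y-1}^2)^2}{\alpha_y^2+\alpha_{y-1}^2}\le2\delta^2\sum_y(\alpha_y-\alpha_{y-1})^2 .$$
The sine sequence satisfies $2\alpha_w-\alpha_{w-1}-\alpha_{w+1}=(2-2\cos\frac\pi{N+2})\alpha_w$. Summation by parts shows that the last sum equals $2-2\cos\frac\pi{N+2}\le\pi^2/(N+2)^2$. Hence
$$n\,H^2(R_+,R_-)\le\frac{2\pi^2n\delta^2}{(N+2)^2}\le\frac{\pi^2}{72}.$$
For the last step, use $N+2\ge2$ if $\delta\le n^{-1/2}/6$. Otherwise $\delta\le\sqrt\eta\,n^{-1/4}/6$, and we use $N+2\ge\eta/(3\delta)$.

The trusted opinions add at most $2k\delta^2\le1/18$ to $H^2$. The total is below $1/4$, so the laws of the data in the two states are within $1/2$ in total variation. Every estimate satisfies $\|\hat f-f_+\|^2+\|\hat f-f_-\|^2\ge2\delta^2$. Therefore $\mathrm{Err}^2\ge\frac12\cdot\frac12\cdot2\delta^2=\delta^2/2$, and the claim follows from $6\sqrt2<9$. ∎

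The structure in Theorem 3 does not depend on the mechanism, so the bound holds even for a surveyor who knows it. Now take a yes/no question, one trusted opinion, a fixed $\gamma\le5/6$ and $\eta\le1$. Theorems 2 and 3 show that the best error a regular mechanism can guarantee, over all such structures and all equilibria, is
$$\Theta\big(n^{-1/2}+\sqrt\eta\,n^{-1/4}\big).$$
Under a common prior, the poll has the same rate as honest sampling. Any fixed positive disagreement changes the exponent.

Our last theorem concerns the two assumptions on the law of the priors. Its proof is in the appendix.

**Theorem 4.** *Let $X=\{0,1\}$ with uniform $\mu$, and let $\gamma=5/6$. Relax the model in either of the following ways.*

1. *The law of an individual's prior may depend on her opinion without restriction.*
2. *Priors are independent of opinions given the state, but their law is part of the unknown state.*

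*Then, for all $\eta>0$ and $k\ge1$, there is a structure with disagreement at most $\eta$ on which every regular mechanism with $k$ trusted individuals, and any number of respondents, has an equilibrium with $\mathrm{Err}\ge\frac19\min\{\eta,k^{-1/2}\}$.*

Theorems 3 and 4 also hold for $X=[0,1]$, the setting of [1]. One replaces $x$ in the proofs by the indicator of the upper half of the interval. So no regular mechanism is accurate in every equilibrium under completely arbitrary beliefs.

## 5 Conclusion

A survey can learn a population even when no mechanism can reliably separate individual opinions from individual priors. For densities bounded above and away from zero, and priors with the same null sets, one trusted opinion is enough, provided respondents know the law of the priors and that law does not depend on opinions within strata. For a yes/no question, a fixed amount of disagreement raises the number of respondents needed for error $\delta$ from order $\delta^{-2}$ to order $\delta^{-4}$.

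The poll asks more of respondents than the mechanism of [1]. They report distributions, and they must interpret earlier reports correctly. Frick et al. [15] show that social learning can be very sensitive to misperceptions of the type distribution, so it would be valuable to find the best survey when the law of the priors is known only approximately. We also leave open the optimal dependence on the dimension and on large disagreement, and the case of private information that the trusted individual cannot disclose.

## Proof of Theorem 4

*Proof.* Let $\delta=\frac16\min\{\eta,k^{-1/2}\}$, and define $f_\pm$, $P$ and $r$ as in the proof of Theorem 3. Then $2\ln r\le6\delta\le\eta$.

*Case 1.* Give holders of opinion $x$ prior odds $r^{1-2x}$ on $f_+$. The disagreement is $\ln r$. Opinion $x$ multiplies the odds by $r^{2x-1}$, so every respondent has posterior odds one. Let $y$ be constant.

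*Case 2.* Let $w\in\{0,1\}$. In state $\pm$, let $w=1$ with probability $(1\mp\delta)/2$, independently of $x$. Give prior $w$ odds $r^{4w-2}$ on state $+$. The disagreement is $2\ln r$. A respondent now updates on both $w$ and $x$, so her posterior odds are
$$r^{4w-2}\cdot r^{1-2w}\cdot r^{2x-1}=r^{2(w+x)-2}.$$
They depend only on $y=w+x$. In both states, $y$ is the sum of two independent Bernoulli variables with means $(1+\delta)/2$ and $(1-\delta)/2$.

In either case, beliefs depend only on $y$, and the law of $y$ does not depend on the state. As in Theorem 3, there is an equilibrium in which messages depend only on $y$. Only the trusted opinions are then informative, and they give $H^2\le2k\delta^2\le1/18$. The same two-point argument yields
$$\mathrm{Err}\ge\frac{\delta}{\sqrt2}\ge\frac19\min\{\eta,k^{-1/2}\}.\qquad∎$$
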